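# The Pseudo-Dimension of Probabilistic Grammars: Exact Values and Undecidability

Claude

*Autonomous unpublished manuscript*

*The sample complexity analysis of Cohen and Smith (2012) bounds the pseudo-dimension of a probabilistic grammar by its number of parameters, and leaves the exact value open. We determine this value for context-free grammars with no useless symbols and no tied parameters. With $N$ rules and $K$ nonterminals, the log-loss on derivations has pseudo-dimension $N-K+1$, unless the grammar is a decision tree, in which case it is $N-K$. For hidden Markov models with $s\ge3$ states and $t\ge2$ symbols the value is $s^2+st$. We then show that the unsupervised setting admits no such formula. On sentences of unrestricted length, a grammar with three rules already has infinite pseudo-dimension. Deciding finiteness is $\Sigma^0_2$-complete, even for a fixed number of rules, and no computable function of the size of a grammar bounds the finite values.*

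## 1. Introduction

Guarantees for estimating a probabilistic grammar depend on the capacity of the family being estimated. For a real-valued loss, a standard measure of capacity is the **pseudo-dimension** (Pollard 1984; Haussler 1992). Cohen and Smith (2012) use it to analyze empirical risk minimization with the log-loss. The loss of a derivation is linear in the logarithms of the $N$ rule probabilities, so its pseudo-dimension is at most $N$. This number is the exponent of their covering bound, and from there it enters both of their sample complexity theorems.

Their article raises two questions about this step. Section 7.4.2 asks for the exact pseudo-dimension of a given grammar, and conjectures a lower bound close to $N$. Section 5.3 observes that the pseudo-dimension is difficult to compute when derivations are hidden, and works around it. We address both questions.

In the supervised case we give the exact value for every context-free grammar (CFG) without useless symbols or tied parameters. If there are $K$ nonterminals, it is $N-K+1$, with one easily recognized class of exceptions where it is $N-K$. The conjecture is therefore accurate when nonterminals have many rules. In the binary normal form used by Cohen and Smith, the value is at most $N/2+1$, and we show that the best exponent in their covering bound is exactly $N-K$. We also give the exact value for hidden Markov models (HMMs) with at least three states and two symbols.

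These values exceed the number of free parameters, by one for CFGs outside the exceptional class and by $s+1$ for HMMs with $s$ states. Counting dimensions cannot prove such lower bounds. Our proofs use the curvature of the normalization constraints.

In the unsupervised case the number of parameters gives no bound at all. One free parameter always yields a finite pseudo-dimension, but two can yield an infinite one. For grammars that generate sequences of sentences, we characterize finiteness by the irreducible factors of the sentence probabilities. We use this characterization to prove that the pseudo-dimension is uncomputable.

Earlier exact results concern classifiers, including finite automata (Ishigami and Tani 1997), constraint-based grammars (Bane, Riggle, and Sonderegger 2010), and some classes induced by Bayesian networks (Nakamura et al. 2005). For the log-loss of a fixed grammar we know of no earlier matching lower bound. Cohen and Smith already point out that linear relations among rule counts should lower the dimension, and our upper bounds count those relations. Our supervised lower bound for CFGs uses properties of renormalization and relative frequency estimation due to Chi and Geman (1998) and Chi (1999).

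The closest precedent for our infinite examples is the growth of the VC dimension of recurrent networks with input length (DasGupta and Sontag 1996; Koiran and Sontag 1998). Those networks have signed weights. Our weights are normalized probabilities, and in the CFG examples they can be confined to any open set. The undecidability proof uses computation histories in the manner of Hartmanis (1967, 1980).

Section 2 fixes notation, and Section 3 studies rule counts. Sections 4 and 5 treat the supervised and unsupervised cases. Section 6 considers computation, and Section 7 discusses limitations and open problems. Two utility lemmas are proved in Appendix A.

## 2. Pseudo-Dimension and the Log-Loss

A class of real functions **shatters** points $x_1,\dots,x_m$ if there are thresholds $\tau_1,\dots,\tau_m$ such that, for every $\sigma\in\{-1,1\}^m$, some $f$ in the class satisfies

$$\sigma_i\,(f(x_i)-\tau_i)>0\qquad\text{for all } i.$$

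The pseudo-dimension, written $\operatorname{Pdim}$, is the supremum of such $m$. Using strict inequalities loses nothing, because the thresholds can be moved slightly. The dimension is unchanged if we negate all the functions or add one fixed function to all of them. We also use the following standard fact (Pollard 1984; Haussler 1992).

**Utility Lemma 1**
A subset of an $m$-dimensional vector space of functions has pseudo-dimension at most $m$.

Throughout, $G$ is a CFG with start symbol $S$, $K$ nonterminals, and $N$ rules. We assume that $G$ is **reduced**: every nonterminal and every rule occurs in some complete derivation. The set $\Theta$ contains all assignments $\theta$ of positive probabilities to rules that sum to one for each nonterminal. Its dimension is

$$d=N-K.$$

A derivation $z$ has a **count vector** $\psi(z)\in\mathbb N^N$, which records how often each rule is used. Its length $|z|$ is the sum of the counts. Derivations and sentences have probabilities

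$$h_\theta(z)=\exp\langle\log\theta,\psi(z)\rangle,\qquad h_\theta(x)=\sum_{z:\ \mathrm{yield}(z)=x}h_\theta(z).$$

For $U\subseteq\Theta$, let $\mathcal F(G,U)$ be the class of losses $z\mapsto-\log h_\theta(z)$ with $\theta\in U$. Let $\mathcal F'(G,U)$ be the corresponding class on the sentences of $G$. Whenever we consider sentences, we assume that $G$ has no empty right-hand sides and no unary cycles, so that $h_\theta(x)$ is a polynomial in $\theta$. Open sets are always nonempty, and open sets of parameters are relative to $\Theta$.

A grammar is in **binary normal form** if every nonterminal has at most two rules. For such a grammar and $0\le\gamma<1/2$, let $\Theta(\gamma)$ be the part of $\Theta$ where all probabilities are at least $\gamma$. This set has nonempty interior. The **proper approximations** of Cohen and Smith are $\mathcal F_n=\mathcal F(G,\Theta(\gamma_n))$ and $\mathcal F'_n=\mathcal F'(G,\Theta(\gamma_n))$, where the margin $\gamma_n$ tends to zero with the sample size $n$.

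## 3. Count Vectors of Context-Free Grammars

### 3.1 The Span of the Count Vectors

Write $\#_B(r)$ for the number of occurrences of the nonterminal $B$ on the right side of rule $r$. For $g\in\mathbb R^K$, define $\partial g\in\mathbb R^N$ by

$$(\partial g)_r=g(A)-\sum_B\#_B(r)\,g(B),$$

where $A$ is the left side of $r$.

**Proposition 1**
The vectors orthogonal to every count vector are exactly the $\partial g$ with $g(S)=0$. The count vectors span a space of dimension $d+1$. There is a vector $o$ with $\langle o,\psi(z)\rangle=1$ for all $z$.

**Proof**
Give each rule $r$ the weight $(\partial g)_r$. The total weight of a complete subtree rooted at $A$ telescopes to $g(A)$. Hence $\partial$ is injective, and $\langle\partial g,\psi(z)\rangle=g(S)$. Taking $g(S)=1$ gives $o$.

Conversely, let $u$ be orthogonal to every count vector. Two complete subtrees rooted at $A$ can be exchanged inside some derivation, so they have the same total $u$-weight. Call it $g(A)$. Then $u=\partial g$ and $g(S)=0$. The orthogonal complement of the count vectors thus has dimension $K-1$. ■

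### 3.2 Decision Trees

Call a nonterminal **flexible** if it, or some nonterminal reachable from it, has at least two rules. We call $G$ a **decision tree** if the following conditions hold:

- $S$ occurs on no right side.
- No right side contains two occurrences of flexible nonterminals.
- No flexible nonterminal occurs on the right sides of two different rules.

Such a grammar describes a single multinomial by a sequence of choices.

**Proposition 2**
A decision tree has exactly $d+1$ derivations. If $G$ is not a decision tree, then its distinct count vectors are linearly dependent.

**Proof**
Let $G$ be a decision tree. If $S$ is not flexible, then $d=0$ and there is one derivation. Otherwise the $K_f$ flexible nonterminals form a tree rooted at $S$. They have $K_f+d$ rules, of which $K_f-1$ lead to another flexible nonterminal. The derivations correspond to the remaining $d+1$ rules.

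Now suppose that the distinct count vectors are independent. They are finite in number, so $G$ has no recursion, and the first condition holds. Independence also excludes count vectors of the form

$$\psi,\quad\psi+a,\quad\psi+b,\quad\psi+a+b\qquad(a,b\neq0).\tag{1}$$

Each flexible nonterminal has two subtrees with different counts, by Proposition 1 applied to the grammar below it. Two flexible occurrences in one rule could be varied separately, giving (1). This proves the second condition.

It follows that the flexible nodes of a derivation form a path on which no nonterminal repeats. Suppose a flexible $B$ occurs in rules $r\ne r'$. A derivation using $r$ cannot use $r'$, so $B$ has two surrounding contexts with different counts. Varying the context and the subtree separately gives (1) again. This proves the third condition. ■

### 3.3 Matching Expected Counts

For $u\in\mathbb R^N$, let $Z(u)=\sum_z\exp\langle u,\psi(z)\rangle$. Let $M(\theta)$ be the $K\times K$ matrix whose $(A,B)$ entry is $\sum_r\theta_r\#_B(r)$, where the sum is over the rules of $A$. The following facts are essentially those of Chi and Geman (1998) and Chi (1999).

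**Utility Lemma 2**

(a) If $Z(u)=1$, then some $\theta\in\Theta$ satisfies $\log h_\theta(z)=\langle u,\psi(z)\rangle$ for all $z$.

(b) Let $q$ be a finitely supported distribution on derivations under which every rule has positive expected count. Then there is $\theta^*\in\Theta$ such that $h_{\theta^*}$ is a probability distribution with the same expected counts as $q$. Moreover, $I-M(\theta^*)$ is invertible, and $Z$ is finite near $\log\theta^*$.

The proof is in Appendix A.

## 4. Supervised Case

### 4.1 Two Ways to Shatter Derivations

We first obtain one derivation for each free parameter.

**Proposition 3**
For every open $U\subseteq\Theta$, there are derivations $z_1,\dots,z_d$ such that the image of $U$ under $\theta\mapsto(\log h_\theta(z_i))_{i\le d}$ contains an open cube. In particular, $\mathcal F(G,U)$ shatters them.

**Proof**
By Utility Lemma 2(b), the polynomial $\det(I-M(\theta))$ is not identically zero on $\Theta$. Choose $\theta\in U$ where it is nonzero.

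In logarithmic coordinates, a tangent vector at $\theta$ is a vector $u$ such that $\sum_r\theta_ru_r=0$ over the rules of each nonterminal. Suppose that every $\log h_\theta(z)$ has derivative zero along $u$. Proposition 1 gives $u=\partial g$, and tangency then reads $(I-M(\theta))g=0$. Hence $u=0$.

Some $d$ derivations therefore have an invertible Jacobian, and the inverse function theorem gives the cube. Its center supplies the thresholds. ■

The next lemma yields one more derivation. It finds a place where the surface $Z=1$ bends back along a coordinate direction, and so passes through every orthant around a nearby point.

**Lemma 1**
Let $E$ be a countable set of derivations, and put $Z_E(u)=\sum_{z\in E}\exp\langle u,\psi(z)\rangle$. Let $\psi_1,\dots,\psi_m\in\mathbb R^N$ be linearly independent. Suppose that $u^*,o,v\in\mathbb R^N$ satisfy the following:

1. $Z_E$ is finite near $u^*$, and $Z_E(u^*)=1$.
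2. $\langle o,\psi(z)\rangle=1$ for all $z\in E$.
3. $\langle v,\psi_1\rangle=1$, and $\langle v,\psi_i\rangle=0$ for $i\ge2$.
4. Under the distribution $\exp\langle u^*,\psi(z)\rangle$ on $E$, the variable $\langle v,\psi(z)\rangle$ has mean zero and is not identically zero.

Then, for every open ball $\mathcal B$ centered at $u^*$, the functions $\langle u,\cdot\rangle$ with $u\in\mathcal B$ and $Z_E(u)=1$ shatter $\psi_1,\dots,\psi_m$.

**Proof**
Shrink $\mathcal B$ so that the convex function $Z_E$ is finite, and hence continuous, on it. Choose $\eta>0$ with $u^*\pm\eta v\in\mathcal B$. Since $e^y>1+y$ for $y\ne0$, condition 4 gives $Z_E(u^*\pm\eta v)>1$.

Put $u_0=u^*-\delta o$. For small $\delta>0$, the points $u_0$ and $u_0\pm\eta v$ lie in $\mathcal B$, and

$$Z_E(u_0)=e^{-\delta}<1<Z_E(u_0\pm\eta v).$$

Take the thresholds $\tau_i=\langle u_0,\psi_i\rangle$.

Given $\sigma$, choose $v_\sigma$ with $\langle v_\sigma,\psi_i\rangle=\sigma_i$ for all $i$. For small $\epsilon>0$, the point $u_1=u_0+\sigma_1\eta v+\epsilon v_\sigma$ lies in $\mathcal B$ and has $Z_E(u_1)>1$. Every point of the segment from $u_0$ to $u_1$, other than $u_0$, realizes the pattern $\sigma$. By continuity, one of these points has $Z_E=1$. ■

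### 4.2 Context-Free Grammars

**Theorem 1**
Let $G$ be a reduced CFG with $N$ rules and $K$ nonterminals. Then

$$\operatorname{Pdim}\mathcal F(G,\Theta)=\begin{cases}N-K&\text{if $G$ is a decision tree,}\\ N-K+1&\text{otherwise.}\end{cases}$$

For every $U\subseteq\Theta$ with nonempty interior, $\operatorname{Pdim}\mathcal F(G,U)$ is $N-K$ or $N-K+1$. If $G$ is in binary normal form, then $\operatorname{Pdim}\mathcal F_n=\operatorname{Pdim}\mathcal F(G,\Theta)$ for all sufficiently large $n$.

**Proof**
Proposition 1 and Utility Lemma 1 give the upper bound $d+1$. Proposition 3 gives the lower bound $d$.

A decision tree has $d+1$ derivations, and their probabilities always sum to one. The all-positive and all-negative patterns cannot both occur on them. Its dimension is therefore $d$.

Suppose that $G$ is not a decision tree. Choose count vectors $\psi_1,\dots,\psi_{d+1}$ that form a basis of the span. By Proposition 2, there is another count vector $\psi=\sum_ic_i\psi_i$. Pairing with $o$ shows that $\sum_ic_i=1$.

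We may assume that $c_1<0$. If some coefficient is negative, this only requires reordering. Otherwise at least two coefficients are positive, say $c_1$ and $c_2$. We then exchange the roles of $\psi$ and $\psi_2$. In the new basis, the old $\psi_2$ has coefficient $-c_1/c_2$ on $\psi_1$.

Choose $v$ as in condition 3 of Lemma 1. The quantity $\langle v,\psi(z)\rangle$ is positive for one derivation and negative for another. Start with a finitely supported distribution that uses every rule. By adding mass to one of these two derivations and normalizing, we obtain a distribution $q$ with $\mathbb E_q\langle v,\psi(z)\rangle=0$.

Take $\theta^*$ from Utility Lemma 2(b). All conditions of Lemma 1 hold with $u^*=\log\theta^*$ and with $E$ the set of all derivations. Utility Lemma 2(a) converts the resulting vectors $u$ into rule probabilities. Thus $d+1$ derivations are shattered.

Finally, shattering uses finitely many points of $\Theta$. They all lie in $\Theta(\gamma_n)$ once $n$ is large. ■

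The grammars that witness the value $N-K+1$ put total mass one on finite derivations, so requiring this property does not change the answer. Yields play no role in the proof. The theorem therefore covers any formalism whose derivation trees are generated by an untied probabilistic CFG.

A large margin can remove the extra dimension. For $S\to SSS\mid a$, derivations have probabilities $p^j(1-p)^{2j+1}$. All of these decrease on $p\ge1/3$, so the dimension falls from 2 to 1 when $\gamma\ge1/3$.

### 4.3 Hidden Markov Models

An HMM with a stopping event can be written as a CFG. The parametrization in Cohen and Smith (2012, Section 3) has no stopping event, and needs its own argument. It has $s$ start probabilities, $s^2$ transition probabilities, and $st$ emission probabilities, so $N=s+s^2+st$. A derivation is any nonempty finite sequence of state–symbol pairs.

**Theorem 2**
For HMMs with $s\ge3$ states, $t\ge2$ symbols, and arbitrary positive parameters, the log-loss on derivations has pseudo-dimension $N-s=s^2+st$.

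**Proof**
At each state, the number of emissions equals the start count plus the number of incoming transitions. These $s$ independent equations give the upper bound.

For the lower bound, **reserve** two transitions out of each state $j$, neither of them $j\to j+1\pmod s$. Call a derivation **plain** if it uses no reserved transition. We will shatter $N-3s$ plain derivations together with $2s$ others.

*A basis of plain derivations.* Derivations of one step supply every vector "start at $i$ and emit $a$ there." Extending a derivation supplies every vector "take the unreserved transition $j\to k$ and emit $a$ at $k$." These vectors span all solutions of the $s$ equations on the $N-2s$ unreserved coordinates. The plain count vectors therefore span a space $W$ of dimension $m=N-3s$.

Fix symbols $a\ne b$. Let $v$ be the change in a count vector when one emission of $a$ at state 1 is replaced by $b$. Then $\langle v,v\rangle=2$. Let $W_0$ be the span of the plain count vectors orthogonal to $v$.

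Appending one trip around the cycle of states, with $a$ emitted throughout, adds a vector $\chi$ with $\langle v,\chi\rangle=-1$. Let $\psi$ be a plain count vector. Take $k\ge|\langle v,\psi\rangle|$ of the same parity as $\langle v,\psi\rangle$. Then

$$\psi+k\chi+\tfrac12\big(k-\langle v,\psi\rangle\big)v$$

is a plain count vector orthogonal to $v$. Using both $k$ and $k+2$ shows that $\chi$ and $\psi$ lie in $W_0+\mathbb Rv$. Hence $\dim W_0\ge m-1$.

Choose independent plain count vectors $\psi_2,\dots,\psi_m$ orthogonal to $v$. Let $\psi_1$ be the count vector of the one-step derivation that emits $b$ from state 1.

*Shattering the plain derivations.* Let $E$ be the set of one-step derivations. Let $u^*$ be the logarithm of the uniform parameters, and let $o$ be the indicator of the start coordinates. The conditions of Lemma 1 hold. Thus $\psi_1,\dots,\psi_m$ are shattered by vectors $u$ with $Z_E(u)=1$ that lie as close to $u^*$ as we wish.

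For such a $u$, put $Y_i=\sum_c\exp u_{\mathrm{emit}(i,c)}$. Define the start, emission, and unreserved transition probabilities to be

$$Y_i\exp u_{\mathrm{start}(i)},\qquad Y_i^{-1}\exp u_{\mathrm{emit}(i,c)},\qquad Y_k\exp u_{j\to k}.$$

The first two families are normalized, and each plain derivation has log-probability $\langle u,\psi(z)\rangle$. The mass left in transition row $j$ is close to $2/s$. Divide it between the reserved transitions in proportions $p_j$ and $1-p_j$. This choice affects no plain derivation.

*The remaining derivations.* For each $j$, choose a derivation that uses the first reserved transition of $j$ once. Choose another that uses each reserved transition of $j$ once. Neither should use any other reserved transition, which is possible because the unreserved cycle connects all states.

Their log-probabilities are $\log p_j$ and $\log(p_j(1-p_j))$, each plus a continuous function of $u$. The values $p_j\in\{0.1,0.4,0.6,0.9\}$ give all four outcomes of comparing $p_j$ with $0.5$ and $p_j(1-p_j)$ with $0.15$. Fix the corresponding thresholds at $u=u^*$. The comparisons are strict, so they persist for $u$ close to $u^*$.

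We have shattered $m+2s=N-s$ derivations. ■

### 4.4 Covering Numbers

Cohen and Smith apply their dimension bound to the class

$$\mathcal F_{\mathrm{truncated},n}=\{f\cdot\mathbb I\{f\le K_n\}:f\in\mathcal F_n\},$$

where $K_n\to\infty$. Let $\mathcal N(\epsilon,\cdot)$ be the supremum of the $L_1$ covering number over finitely supported distributions. Their Lemma 3 bounds it with exponent $N$. We now identify the best exponent, using two known results.

- A family of sets with $d$ real parameters that is definable in the real exponential field cuts $O(m^d)$ subsets from any $m$ points. This follows from the o-minimality of that field (Wilkie 1996) and the bound of Aschenbrenner et al. (2016).
- If a family cuts $O(m^d)$ subsets from any $m$ points, then every subfamily that is $\delta$-separated under a probability measure has $O(\delta^{-d})$ members, uniformly in the measure. This is the packing lemma of Haussler (1995); see also Mustafa (2016).

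**Theorem 3**
Let $G$ be a reduced CFG in binary normal form. There are $c,C>0$, depending only on $G$, such that for all sufficiently large $n$ and all $0<\epsilon\le1$,

$$c\,\epsilon^{-(N-K)}\le\mathcal N(\epsilon,\mathcal F_{\mathrm{truncated},n})\le C\,(K_n/\epsilon)^{N-K}.$$

**Proof**
Write $f_\theta(\psi)=-\langle\log\theta,\psi\rangle$. The sets

$$\{(\psi,k,y)\in\mathbb R^{N+2}: y<f_\theta(\psi)\,\mathbb I\{f_\theta(\psi)\le k\}\}$$

form a definable family with $d$ parameters. Draw $\psi$ from the given distribution, fix $k=K_n$, and draw $y$ uniformly from $[0,K_n]$. The $L_1$ distance between two truncated losses is $K_n$ times the measure of the symmetric difference of their sets. A maximal $\epsilon$-separated family is a cover, so the two cited results give the upper bound.

For the lower bound, assume $d\ge1$ and apply Proposition 3 to the interior of $\Theta(1/4)$. For large $n$, this set lies in $\Theta(\gamma_n)$, and truncation does not affect the $d$ chosen derivations on it. Their loss vectors fill a fixed cube. Under the uniform distribution on these derivations, an $L_1$ ball of radius $\epsilon$ lies in a cube of side $2d\epsilon$. Comparing volumes gives the bound. ■

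## 5. Unsupervised Case

### 5.1 Shattering by Repetition

When a sentence consists of pieces that are parsed separately, its log-probability is a sum over the pieces. Repeating pieces gives arbitrary nonnegative integer coefficients. The next lemma shows that one spare parameter lets us treat the coefficients as signed. Its passage from $2^m$ independent functions to $m$ shattered points is the usual dual shattering argument (Assouad 1983).

**Lemma 2**
Let $V$ be an open subset of a Euclidean space that parametrizes a family of models. Let $\beta,\phi_0,\phi_1,\dots$ be continuous functions on $V$. Suppose that, for every finitely supported sequence of nonnegative integers $n_k$, some sentence $x$ satisfies

$$\log h_\theta(x)=\beta(\theta)+\sum_kn_k\phi_k(\theta)\qquad\text{for all }\theta\in V.$$

Let $\Gamma\subseteq V$ be a set on which $\phi_0$ is constant, and which contains no local maximum or local minimum of $\phi_0$ on $V$. If the restrictions of $\phi_1,\phi_2,\dots$ to $\Gamma$ span a space of dimension at least $2^m$, then the family shatters $m$ sentences.

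**Proof**
Let $w=2^m$, and let $c$ be the value of $\phi_0$ on $\Gamma$. After renumbering, $\phi_1,\dots,\phi_w$ are independent on $\Gamma$. There are then points $\theta_\sigma\in\Gamma$, indexed by $\sigma\in\{-1,1\}^m$, for which the matrix $(\phi_k(\theta_\sigma))$ is invertible.

For each $i\le m$, we can therefore find $g_i=\sum_{k=1}^wa_{ik}\phi_k$ with

$$\sigma_i\,g_i(\theta_\sigma)>0\qquad\text{for all }\sigma.\tag{2}$$

By approximation and scaling, we may take the $a_{ik}$ to be integers. Around each $\theta_\sigma$, choose a ball on which its inequalities (2) persist. Each ball contains a point with $\phi_0>c$ and a point with $\phi_0<c$.

Let $B=\max|a_{ik}|$, and put

$$\Phi=\phi_0+\frac BL\sum_{k=1}^w\phi_k.$$

For a large integer $L$, the function $\Phi$ also takes values on both sides of $c$ in every ball. Hence the ball around $\theta_\sigma$ contains a point $\theta'_\sigma$ with $\Phi(\theta'_\sigma)=c$.

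For a positive integer $D$, let $x_i$ be the sentence with $n_0=DL$ and $n_k=D(B+a_{ik})$ for $1\le k\le w$, all other $n_k$ being zero. Then

$$\log h_{\theta'_\sigma}(x_i)-DLc=\beta(\theta'_\sigma)+D\,g_i(\theta'_\sigma).$$

For large $D$, the right side has sign $\sigma_i$ for every $i$ and $\sigma$. ■

To apply the lemma, we need to know when logarithms of polynomials are independent. The **factor rank** of a family of nonzero real polynomials is the rank of the matrix that records the multiplicity of each irreducible factor in each polynomial. Factors are identified up to scalars.

**Utility Lemma 3**
Suppose a family of polynomials is positive on an open set. On that set, the span of their logarithms modulo constants has dimension equal to the factor rank. This rank is finite exactly when only finitely many irreducible factors occur.

The proof is in Appendix A.

### 5.2 Two Free Parameters Suffice

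Define $F_0=F_1=1$ and $F_k=F_{k-1}+\rho F_{k-2}$. Then $F_k(\rho)$ is the total weight of the tilings of $k$ cells by single cells of weight 1 and pairs of weight $\rho$. Induction gives

$$F_k\!\left(\frac{-1}{4\cos^2\omega}\right)=\frac{\sin((k+1)\omega)}{(2\cos\omega)^k\sin\omega}.$$

For $k\ge2$, taking $\omega=\pi/(k+1)$ gives a root of $F_k$, and these roots are distinct. By Utility Lemma 3, the functions $\log F_k$ span an infinite-dimensional space on every open interval of positive $\rho$.

**Theorem 4**

(a) If $N-K\le1$, then $\operatorname{Pdim}\mathcal F'(G,\Theta)$ is finite.

(b) The grammar

$$S\to aSbS\mid acbacbS\mid c,$$

which has $N-K=2$, satisfies $\operatorname{Pdim}\mathcal F'(G,U)=\infty$ for every open $U$. Its binary normal form has infinite pseudo-dimension on sentences for every margin $\gamma<1/2$.

(c) For HMMs with at least two states, at least two symbols, and arbitrary positive parameters, the log-loss on sentences has infinite pseudo-dimension.

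**Proof**
(a) By Proposition 1, the count vectors lie on a line. Sentence length is a linear function of the count vector. If it is constant on the count vectors, then the language is finite, and so is the dimension. Otherwise a sentence determines its count vector. Its loss then differs from that of one of its derivations by a term independent of $\theta$, and the dimension is at most 2.

(b) Let the rule probabilities be $p_1,p_2,p_3$, and put $y=p_1p_3$ and $\rho=p_2/y^2$. View $a$ and $b$ as brackets. Every yield of $S$ is a sequence of bracketed items followed by $c$. The first rule produces one item. The second produces two consecutive copies of the item $acb$.

Produced singly, $acb$ has weight $y$. The item $aacbcb$ can only be produced singly, and has weight $y^2$. Consider sentences made of pieces $(acb)^k\,aacbcb$ and a final $c$. They have the form required by Lemma 2, with

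$$\beta=\log p_3,\qquad\phi_k=(k+2)\log y+\log F_k(\rho).$$

The function $\phi_0=2\log(p_1p_3)$ has no local extremum in $\Theta$. Let $\Gamma\subseteq U$ be an arc on which $y$ is constant. Along it, $p_2=1-p_1-y/p_1$ is not constant, so $\rho$ covers an interval. The $\phi_k$ thus span an infinite-dimensional space on $\Gamma$, and Lemma 2 applies for every $m$.

Binarization changes the parameters by a homeomorphism and preserves sentence probabilities. This gives the second claim.

(c) Consider the following subfamily. The model starts in state 1. That state emits $b$ with probability $\lambda$ and $a$ otherwise. It stays in place with probability $\kappa$ and otherwise moves to state 2. State 2 emits $a$ and returns to state 1.

After each $b$ the state is known. Sentences made of an initial $b$ and pieces $a^kb$ therefore have the form required by Lemma 2. With $y=\kappa(1-\lambda)$ and $\rho=(1-\kappa)/(\kappa y)$, we have

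$$\beta=\log\lambda,\qquad\phi_k=\log\frac{\lambda}{1-\lambda}+(k+1)\log y+\log F_{k+1}(\rho).$$

Here $\phi_0=\log(\kappa\lambda)$ has no local extremum on $(0,1)^2$. On the curve $\kappa\lambda=1/4$, the value of $\rho$ covers $(0,\infty)$. Each $\phi_k$ differs from $\log F_{k+1}(\rho)$ by a member of a fixed two-dimensional space, so Lemma 2 applies for every $m$.

Finally, each instance of shattering involves finitely many strict inequalities. They survive when the zero probabilities are replaced by sufficiently small positive ones. ■

### 5.3 An Algebraic Criterion

Let $R(G)$ be the factor rank of the sentence probabilities $h_\theta(x)$, viewed as polynomials in the $d$ free parameters. Let $G^+$ be obtained from $G$ by adding a new start symbol $T$, new terminals $\diamond$ and $\dashv$, and the rules

$$T\to S\diamond T\ \mid\ \dashv.$$

Thus $G^+$ generates texts made of independent sentences of $G$.

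**Theorem 5**
For every $U\subseteq\Theta$, we have $\operatorname{Pdim}\mathcal F'(G,U)\le R(G)$. For every open set $V$ of parameters of $G^+$,

$$\lfloor\log_2(R(G)-1)\rfloor\le\operatorname{Pdim}\mathcal F'(G^+,V)\le R(G)+2,$$

where the lower bound applies when $R(G)\ge2$. In particular, $\operatorname{Pdim}\mathcal F'(G^+,V)$ is finite if and only if the sentence probabilities of $G$ have finitely many irreducible factors in total.

**Proof**
Suppose $R=R(G)$ is finite. Utility Lemma 3 gives an expansion

$$\log h_\theta(x)=c_0(x)+\sum_{j=1}^Rc_j(x)\,b_j(\theta).$$

After subtracting $c_0$, Utility Lemma 1 gives the first bound. Let $\kappa$ be the probability of $T\to S\diamond T$. Passing to $G^+$ adds only $\log\kappa$ and $\log(1-\kappa)$ to the span, which gives the second upper bound.

For the lower bound, list the sentences of $G$ as $x_0,x_1,\dots$. The texts have the form required by Lemma 2, with $\beta=\log(1-\kappa)$ and $\phi_k=\log\kappa+\log h_\theta(x_k)$. The function $\phi_0$ is strictly increasing in $\kappa$.

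Let $\Gamma$ be a nonempty level set $\{\phi_0=c\}$ in $V$. Since $\kappa=e^c/h_\theta(x_0)$ on $\Gamma$, this set projects onto an open set of parameters of $G$. On $\Gamma$,

$$\phi_k=c+\log h_\theta(x_k)-\log h_\theta(x_0).$$

By Utility Lemma 3, these functions span a space of dimension at least $R(G)-1$. Lemma 2 completes the proof. ■

## 6. Computing the Pseudo-Dimension

### 6.1 Supervised Case

One graph search finds the flexible nonterminals, and one pass through the rules checks the decision tree conditions. By Theorem 1, $\operatorname{Pdim}\mathcal F(G,\Theta)$ is computable in linear time.

### 6.2 Unsupervised Case

Fix a rational margin $0\le\gamma<1/2$, and write $P(G)=\operatorname{Pdim}\mathcal F'(G,\Theta(\gamma))$.

**Problem 1 (Finiteness of the Unsupervised Pseudo-Dimension)**
**Input:** A reduced CFG $G$ in binary normal form, with no empty right-hand sides and no unary cycles.
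**Output:** 1 if $P(G)$ is finite, and 0 otherwise.

Let $W_i$ be the $i$th recursively enumerable set. The set of $i$ for which $W_i$ is finite is $\Sigma_2^0$-complete (Rogers 1967). We reduce this set to Problem 1.

Fix a deterministic Turing machine that halts on input $1^i01^j$ exactly when $j\in W_i$. A **history** lists its successive configurations with separators, writing every second one in reverse. Halting histories form the intersection of two context-free languages (Hartmanis 1967; Hopcroft and Ullman 1979, Section 8.6). The first, $L_1$, checks the odd-numbered steps. The second checks the even-numbered steps and the form of the first and last configurations.

Both checks can be made by deterministic pushdown automata, so both languages have unambiguous grammars. Restrict the first configuration to the form $q_01^i01^j$, with $i$ fixed and $j$ arbitrary. The second language then becomes $q_01^i0\,L_2$, where $L_2$ is a deterministic language that does not depend on $i$.

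We construct a grammar $G_i$ as follows.

1. Fix reduced unambiguous grammars for $L_1$ and $L_2$ in the form required by Problem 1. Give them disjoint nonterminals, with start symbols $S_1$ and $S_2$.
2. In the first grammar, follow every terminal by a new nonterminal $Q$. Give $Q$ the rules $Q\to\circ\mid\bullet$, where both terminals are new.
3. In the second grammar, follow every terminal by $\circ$. Let $w_i$ be the word $q_01^i0$ padded in the same way.
4. Add a start symbol with the rules $S\to S_1\mid w_iS_2$. Call this grammar $H_i$, and set $G_i=H_i^+$.

The grammars $G_i$ differ in one right-hand side only. They all have the same $N$ and $K$, and $G_i$ has size $O(i)$.

**Lemma 3**
$P(G_i)$ is finite if and only if $W_i$ is finite. If $W_i$ is empty, then $P(G_i)\le N-K+1$.

**Proof**
A sentence of $H_i$ has two derivations if it is a halting history for some $j\in W_i$, padded with $\circ$. Every other sentence has one derivation, and its probability is a product of rule probabilities.

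If $W_i$ is finite, only finitely many irreducible factors therefore occur. Theorem 5 shows that $P(G_i)$ is finite. If $W_i$ is empty, then $G_i$ is unambiguous and Theorem 1 applies.

Suppose that $W_i$ is infinite. Fix all parameters except the probability $\rho$ of $Q\to\circ$. A halting history of length $k$, once padded, has probability $A\rho^k+B$, where $A,B>0$ depend on the history. This polynomial has a complex root of argument $\pi/k$.

Infinitely many lengths occur, so there are infinitely many distinct roots. By Utility Lemma 3, the log-probabilities span an infinite-dimensional space already as functions of $\rho$. Hence $R(H_i)=\infty$, and Theorem 5 gives $P(G_i)=\infty$. ■

**Theorem 6**
The following hold for every rational margin $0\le\gamma<1/2$.

(a) Problem 1 is $\Sigma^0_2$-complete, even on the grammars $G_i$, which have a fixed number of rules.

(b) No computable function of the size of $G_i$ bounds all the finite values $P(G_i)$.

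(c) No algorithm distinguishes $P(G_i)\le N-K+1$ from $P(G_i)=\infty$, even when promised that one of the two holds.

**Proof**
The relation $P(G)\ge m$ is recursively enumerable. By continuity, it holds exactly when it has a witness made of $m$ sentences, rational probability thresholds, and $2^m$ rational parameter settings. Such a witness can be checked exactly. Finiteness says that this relation fails for some $m$, so it is a $\Sigma_2^0$ property. Lemma 3 gives hardness, proving (a).

Suppose that a computable bound $b(i)$ held for all finite values. Then $W_i$ would be infinite exactly when $P(G_i)\ge b(i)+1$. The complement of a $\Sigma_2^0$-complete set would be recursively enumerable, which is impossible. This proves (b).

For (c), given a machine, compute an index $i$ such that $W_i=\mathbb N$ if the machine halts and $W_i=\emptyset$ otherwise. By Lemma 3, distinguishing the two cases would decide halting. ■

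## 7. Discussion

### 7.1 Relation to Sample Complexity

Theorems 1 and 3 show how far the capacity estimates of Cohen and Smith can be improved for each CFG. Their dimension bound falls from $N$ to $N-K+1$, or to $N-K$ for decision trees. Their covering exponent falls from $N$ to $N-K$. For large samples, neither can fall further. Binarization adds equally many rules and nonterminals, so it leaves $N-K$ unchanged.

These are bounds on capacity, and we do not claim that they are lower bounds on sample size. In particular, Theorem 4 does not contradict learnability under assumptions on sentence length. On sentences whose derivations have at most $\ell\ge2$ steps, the probabilities are polynomials of degree at most $\ell$, and the pseudo-dimension is $O(N\log\ell)$ (Goldberg and Jerrum 1995). Theorem 4 shows that an argument based on the pseudo-dimension of sentence losses must, in general, restrict the sentences in some way.

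### 7.2 Open Problems

At a fixed positive margin, Theorem 1 leaves two possible values, and we have no efficient test for which one holds. We have not treated arbitrary parameter tying, and Theorem 2 does not cover two-state HMMs. In the unsupervised case, our reduction relies on context-free recursion, so finiteness may still be decidable for right-linear grammars.

### 7.3 Conclusion

For reduced CFGs with untied parameters, the pseudo-dimension of the log-loss on derivations has an exact formula that can be evaluated in linear time. Once derivations are hidden, it can be infinite with two free parameters, and no algorithm computes it in general.

## Appendix A. Proofs

**Proof of Utility Lemma 2**
(a) Let $Z_A$ be the sum of $\exp\langle u,\psi(z)\rangle$ over complete subtrees rooted at $A$. Since $G$ is reduced and $Z_S=1$, every $Z_A$ is positive and finite. For a rule $r$ of $A$, put

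$$\theta_r=\frac{e^{u_r}}{Z_A}\prod_BZ_B^{\#_B(r)}.$$

These numbers sum to one over the rules of $A$. Their product over a derivation telescopes to $\exp\langle u,\psi(z)\rangle/Z_S$.

(b) Let $\mu_r$ be the expected count of rule $r$ under $q$. Let $\nu_A$ be the sum of $\mu_r$ over the rules of $A$. Put $\theta^*_r=\mu_r/\nu_A$ and $M=M(\theta^*)$. Every node is either the root or a child, so the row vector $\nu$ satisfies

$$\nu=e_S+\nu M,$$

where $e_S$ is the indicator of $S$. Iterating gives $e_S\sum_{j\ge0}M^j\le\nu$. Every nonterminal is reachable from $S$, so all entries of $\sum_jM^j$ are finite. Hence $I-M$ is invertible and $\nu=e_S(I-M)^{-1}$.

The last expression is the vector of expected nonterminal counts in the branching process defined by $\theta^*$. That process is therefore finite almost surely, and its expected rule counts are the $\mu_r$.

For finiteness of $Z$, define

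$$\Pi_A(y)=\sum_r\theta_r^*\prod_By_B^{\#_B(r)},$$

where the sum is over the rules of $A$. Let $w=(I-M)^{-1}\mathbf1$ and $y=\mathbf1+\epsilon w$. Then

$$\Pi(y)=\mathbf1+\epsilon Mw+O(\epsilon^2)=y-\epsilon\mathbf1+O(\epsilon^2).$$

We can thus choose $\epsilon,\delta>0$ with $e^\delta\Pi(y)\le y$. By induction on height, the sum of $e^{\delta|z|}h_{\theta^*}(z)$ over subtrees rooted at $A$ is at most $y_A$. It follows that $Z(u)\le y_S$ whenever $\|u-\log\theta^*\|_\infty\le\delta$. ■

**Proof of Utility Lemma 3**
Up to a constant, each logarithm is the sum of $\log|\pi|$ over its irreducible factors $\pi$, counted with multiplicity. It suffices to show that the functions $\log|\pi|$ are independent modulo constants.

Suppose that a finite sum $\sum_jc_j\log|\pi_j|$ is constant on an open set. Differentiating in coordinate $l$ and clearing denominators gives the polynomial identity

$$\sum_jc_j\,\frac{\partial\pi_j}{\partial\theta_l}\prod_{k\ne j}\pi_k=0.$$

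By unique factorization, $\pi_j$ divides $c_j\,\partial\pi_j/\partial\theta_l$. The latter has smaller degree, so it is zero. Since $\pi_j$ depends on some coordinate, $c_j=0$.

Finally, each row of the multiplicity matrix has finite support. If the rank is finite, the supports of a finite row basis contain every factor that occurs. The converse is immediate. ■
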